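# Worst-Case Misreporting Fraud in Benefits Programs: Arbitrary Fines, and Near-Linear Time When the Fine Covers the Audit Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Benefits programs allocate aid on the basis of claims that are costly to verify. Jalota, Tsao, and Pavone model this as an audit game with $n$ user types. With no audit budget constraint and a fixed fine $k$ at least as large as the audit cost $c$, they show that the Stackelberg equilibria with the largest excess payments are the solutions of a linear program with $n^2$ variables. We strengthen this theorem in two ways.

First, we remove the condition $k\ge c$. A modified program characterizes the worst equilibria for arbitrary positive fines and audit costs, whereas the original program can overstate fraud by an unbounded factor when $k<c$.

Second, for fixed $k\ge c$ we solve the program explicitly. If the types have distinct entitlements, the worst equilibrium is unique: types below a cutoff always lie, types above it never do, and liars sort monotonically across reports. The same reporting strategy is then played in every signaling equilibrium. With or without ties, a worst equilibrium can be computed exactly in $O(n\log n)$ expected arithmetic operations, or $O(n\log^3 n)$ deterministically.

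## 1 Introduction

Food assistance and transit subsidies are paid according to attributes, such as income or commuting costs, that applicants report themselves. An administrator can verify a report and fine a dishonest applicant, but verification is expensive, so some misreporting survives in equilibrium. An administrator who cannot choose the equilibrium needs to know how bad the worst one is.

Jalota, Tsao, and Pavone (2024), henceforth JTP, address this question for a game in which users anticipate how audits respond to their reporting strategies. Their main theorem states that the administrator's least-favorable Stackelberg equilibria are the optimal solutions of one linear program, provided that the fine covers the cost of an audit.

That result leaves three questions. Audits also recover overpayments, so they can be worthwhile even when the fine is below their cost: what happens then? When the fine does cover the cost, who lies in the worst equilibrium, and is a general linear programming algorithm needed to find it? Finally, how does this equilibrium relate to those of the ordinary signaling game?

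**Our Contributions:** We work in JTP's budget-unconstrained game with $n$ types. The *standard setting* is the one in their theorem, with a fixed audit cost $c>0$ and a fixed fine $k\ge c$.

1. *Arbitrary Fines and Audit Costs:* For any positive report-dependent audit costs and any positive type- and report-dependent fines, Stackelberg equilibria exist, and the least-favorable ones are the solutions of a single linear program (Theorem 1). The program has constraints that JTP's lacks, and they cannot be dropped (Proposition 1).

2. *Uniqueness and an Explicit Solution:* In the standard setting with distinct entitlements, there is exactly one least-favorable equilibrium. It has a cutoff, uses at most $n$ different lies, and is determined by the root of one monotone scalar equation (Theorem 2).

3. *Near-Linear Time Computation:* In the standard setting, a least-favorable equilibrium can be computed exactly in $O(n\log n)$ expected operations, or $O(n\log^3 n)$ deterministically. The first bound is optimal for unsorted input in the comparison model (Theorem 3).

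4. *Equivalence with Signaling Equilibria:* In the standard setting with distinct entitlements, every signaling equilibrium uses the reporting strategy of Theorem 2. The administrator's net loss in each of them equals the worst-case Stackelberg fraud (Theorem 4).

Proofs appear in the appendix.

## 2 Related Literature

The closest work is JTP, whose model we adopt. Besides their main theorem, they prove that the solutions of their program are the Bayesian persuasion equilibria of the game, in the sense of Kamenica and Gentzkow (2011). They also prove that every signaling equilibrium is feasible for the program. We use the latter observation, and our Lemma 1(iii) adapts the argument for their Lemma 1. They remark without details that their results extend to type- and report-dependent fines. Proposition 1 shows that the program itself must change when fines fall below the audit cost.

In much algorithmic work on audits, the auditor commits first (Blocki et al., 2013). In such a model, Das, Yu, and Zhang (2026) show that best responses have a threshold form, and they compute nearly optimal audit policies in $O(n^2)$ time. Their penalties do not depend on the true type, so all liars rank false reports alike. Here the administrator does not commit, and the amount recovered depends on the true type. This dependence is what sorts liars across reports.

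Our explicit solution has precedents in models without commitment. In the tax compliance games of Reinganum and Wilde (1986) and Erard and Feinstein (1994), equilibrium is described by differential equations, and in the latter, honest filers provide cover for evaders. In the lie detection model of Sadakane and Tam (2022), the lowest types imitate truthful high types in the receiver-optimal equilibrium. Our construction is a piecewise linear relative of these, for a different game.

Methodologically, the monotone matching and its supporting prices follow the pattern of the northwest-corner rule (Hoffman, 1963). In our problem, however, the supplies and capacities depend on the unknown cutoff. To locate it, we use random search over an implicit set of candidates, as in Matoušek (1991), and the merge-and-reduce idea of Munro and Paterson (1980). We also use a theorem of Dadush et al. (2024): a linear program $\min\{a^\top z: Az=b,\ z\ge0\}$ with at most two nonzero entries in each column of $A$ can be solved in strongly polynomial time.

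## 3 Model and Preliminaries

### 3.1 Audit Game Parameters

A user has a private type $m\in\{1,\dots,n\}$, drawn with probability $q_m>0$, and is entitled to $f_m\ge0$ credits. The user submits a report $s\in\{1,\dots,n\}$, which the administrator may audit at cost $c_s>0$. The user receives $f_s$ unless an audit finds that $s\ne m$. In that case the user receives $\min\{f_m,f_s\}$ and pays a fine $k_{ms}>0$. In the standard setting, $c_s=c$, $k_{ms}=k$, and $k\ge c$.

### 3.2 Player Strategies and Payoffs

A reporting strategy is described by the joint probabilities $x_{ms}$ of type $m$ and report $s$. It belongs to
$$X=\Big\{x\ge0:\ \sum_s x_{ms}=q_m\text{ for all }m\Big\}.$$
A *lie* of $x$ is a pair $(m,s)$ with $s\ne m$ and $x_{ms}>0$. Report $s$ is *used* if $x_{ms}>0$ for some $m$.

An audit strategy $\sigma$ audits report $s$ with probability $\sigma_s$. Type $m$'s payoff from report $s$ is
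$$p_{ms}(\sigma)=f_s-\sigma_s\mathbb I_{[s\ne m]}\big(k_{ms}+[f_s-f_m]_+\big).$$
Thus truth-telling always pays $f_m$, and an audited lie pays strictly less.

The administrator's gain from auditing report $s$ is
$$G_s(x)=\sum_m\alpha_{ms}x_{ms},\qquad \alpha_{ss}=-c_s,\qquad \alpha_{ms}=k_{ms}+[f_s-f_m]_+-c_s\quad(m\ne s).$$
The administrator minimizes the *net loss* $\sum_{m,s}x_{ms}(f_s-f_m)-\sum_s\sigma_sG_s(x)$. Fraud is measured by the *excess payments*
$$\mathcal E(x,\sigma)=\sum_{m,s}x_{ms}(1-\sigma_s)[f_s-f_m]_+ .$$

### 3.3 Equilibrium Notions

Let $\sigma^x$ be the best response that audits $s$ exactly when $G_s(x)>0$. This is JTP's tie-breaking convention.

**Definition 1 (Stackelberg Equilibria).** A strategy $x\in X$ is a Stackelberg equilibrium if no type $m$ can increase $\sum_sx_{ms}p_{ms}(\sigma^x)$ by changing row $m$ of $x$, with $\sigma^x$ recomputed after the change. It is *least favorable* if it maximizes $\mathcal E(x,\sigma^x)$ among Stackelberg equilibria. We write $\mathcal E^*$ for this maximum.

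**Definition 2 (Signaling Equilibria).** A pair $(x,\sigma)$ is a signaling equilibrium if $x_{ms}>0$ only when $s$ maximizes $p_{ms}(\sigma)$, and each $\sigma_s$ is optimal for some belief about the type. At used reports, the belief must follow Bayes' rule.

JTP's main theorem says that, in the standard setting, the least-favorable Stackelberg equilibria are the optimal solutions of
$$\max_{x\in X}\ \sum_{m,s}x_{ms}f_s\quad\text{s.t.}\quad G_s(x)\le0\ \text{ for all }s.\tag{$\mathcal L$}$$

## 4 Equilibrium Analysis: Arbitrary Fines and Audit Costs

### 4.1 Main Results

A lie with $\alpha_{ms}\le0$ is not worth auditing even if the administrator is certain of it. Define
$$\varphi_m=\max\{f_s:\alpha_{ms}\le0\}.$$
Since $\alpha_{mm}<0$, we have $\varphi_m\ge f_m$. Consider the program
$$\max_{x\in X}\ \sum_{m,s}x_{ms}f_s\quad\text{s.t.}\quad G_s(x)\le0\ \text{ for all }s,\qquad x_{ms}=0\ \text{ whenever }f_s<\varphi_m.\tag{$\mathcal P$}$$
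From now on, *feasible* means feasible for $\mathcal P$ unless stated otherwise.

**Theorem 1 (Least-Favorable Equilibria for Arbitrary Fines).** *For all $c_s>0$ and $k_{ms}>0$, the program $\mathcal P$ is feasible, and its optimal solutions are exactly the least-favorable Stackelberg equilibria. Moreover, $\mathcal E^*=\mathrm{OPT}(\mathcal P)-\sum_mq_mf_m$, and $\mathcal P$ can be solved in strongly polynomial time.*

In the standard setting $\varphi_m=f_m$, so the added constraints only exclude under-reporting. Outside it, they matter even when the fine is almost equal to the audit cost.

**Proposition 1 (Failure of $\mathcal L$ When $k<c$).** *For every $\delta\in(0,1/12)$, there is a three-type game with fixed $k=1$ and $c=1+\delta$ in which $\mathcal E^*\le3\delta$ but $\mathrm{OPT}(\mathcal L)-\sum_mq_mf_m\ge1/4$. In this game, no optimal solution of $\mathcal L$ is a Stackelberg equilibrium.*

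### 4.2 Key Ideas for Establishing Theorem 1

Call a feasible $x$ *saturated* if $G_s(x)=0$ whenever $f_s>f_r$ for some used report $r$. At a saturated point, a type that tries to claim more triggers an audit.

**Lemma 1.**

1. *(i) Every Stackelberg equilibrium is feasible.*
2. *(ii) Every optimal solution of $\mathcal P$ is saturated.*
3. *(iii) Every saturated point is a Stackelberg equilibrium.*

The main step is (ii). When some $\alpha_{ms}$ with $m\neq s$ is negative, removing one type's lies from a report can provoke an audit of that report. We therefore move the same fraction of *all* types that send it, which preserves the sign of its audit gain.

In the standard setting, the lemma also leads to a description of the whole equilibrium set.

**Corollary 1 (All Stackelberg Equilibria).** *In the standard setting, the Stackelberg equilibria are exactly the saturated points. They form a union of at most $n$ polytopes, so an equilibrium with the smallest excess payments can be found with at most $n$ linear programs.*

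Appendices A.1 and A.2 prove the results of this section.

## 5 Equilibrium Analysis: Fines That Cover the Audit Cost

This section concerns the standard setting. Except in Theorem 3, we assume distinct entitlements, indexed so that $f_1<\dots<f_n$. Then $\alpha_{ms}>0$ for $m<s$, and every lie $(m,s)$ of a feasible point has $m<s$.

### 5.1 Main Results

#### 5.1.1 Uniqueness and Structure

**Definition 3 (Sorted Strategies).** A feasible $x$ is *sorted with cutoff $t$* if:

- **(a)** $x_{tt}>0$, $x_{mm}=0$ for all $m<t$, and every lie $(m,s)$ has $m\le t\le s$;
- **(b)** $G_s(x)=0$ for all $s>t$;
- **(c)** the set $\Lambda(x)$, consisting of the lies together with $(t,t)$ if $G_t(x)<0$, contains no two pairs $(m,s')$ and $(m',s)$ with $m<m'$ and $s<s'$.

So types below $t$ always lie, types above $t$ never lie, and higher liars send weakly higher reports.

To construct such a strategy, let $Q_m=q_1+\dots+q_m$ and $Q_0=0$. Divide the unit square into cells $C_{ms}=[Q_{m-1},Q_m]\times[Q_{s-1},Q_s]$, with slopes
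$$\gamma_{ms}=\frac{k-c+f_s-f_m}{c}\quad(m<s),\qquad\gamma_{ms}=1\quad(m\ge s).$$
For $m<s$, the slope is the truthful mass that report $s$ needs in order to shield one unit of type $m$ from audits.

A *trajectory* is a maximal increasing polygonal curve in the square that has slope $\gamma_{ms}$ inside each cell $C_{ms}$. Let $\Gamma_\tau$ be the trajectory starting at $(0,\tau)$. Appendix A.4 shows that it ends at a point $(e(\tau),1)$, and that $e$ is continuous and strictly decreasing.

**Theorem 2 (The Unique Least-Favorable Equilibrium).** *In the standard setting with distinct entitlements, there is exactly one least-favorable Stackelberg equilibrium $x^*$. It is the only sorted strategy, and it has at most $n$ lies. If $\tau^*$ is the unique root of $e(\tau)=\tau$, then for all $m<s$, the entry $x^*_{ms}$ is the horizontal length of $\Gamma_{\tau^*}\cap C_{ms}$. All remaining mass is truthful.*

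#### 5.1.2 Computation

**Theorem 3 (Near-Linear Time).** *In the standard setting, with ties allowed, a least-favorable Stackelberg equilibrium and $\mathcal E^*$ can be computed exactly with $O(n\log n)$ expected arithmetic operations and comparisons, or with $O(n\log^3n)$ deterministically. For rational input, all intermediate numbers have polynomial size.*

*Conversely, consider an always-correct algorithm that receives the types in arbitrary order and accesses the data only through arithmetic and sign tests. For even $n$, it needs $\Omega(n\log n)$ expected tests on some input to list the lies of a least-favorable equilibrium.*

With ties, the output is a strategy on classes of equally entitled types. A user who lies to a class reports one of its members, chosen in proportion to the prior.

#### 5.1.3 Signaling Equilibria

**Theorem 4 (Equivalence of Equilibrium Notions).** *In the standard setting with distinct entitlements, every signaling equilibrium has reporting strategy $x^*$ and net loss exactly $\mathcal E^*$. Audit probabilities that make $x^*$ a signaling equilibrium exist and can be computed from $x^*$ in $O(n)$ operations.*

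Together with JTP's characterization of persuasion equilibria, this shows that three solution concepts select the same reporting strategy: least-favorable Stackelberg, Bayesian persuasion, and signaling. They can differ in their audit probabilities.

### 5.2 Key Ideas for Establishing Theorems 2–4

*Ingredient (i): Prices force sorting.* The dual multipliers of $\mathcal P$ and the audit probabilities of a signaling equilibrium both act as prices on reports. They solve different systems of inequalities, but one lemma covers both.

**Lemma 2.** *Let $x$ be feasible, $h\in\{0,c\}$, and $\kappa=k-h$. Let $\lambda\ge0$ satisfy $\lambda_sG_s(x)=0$ for all $s$, and define*
$$g_{mm}=h\lambda_m,\qquad g_{ms}=f_s-f_m-\lambda_s(\kappa+f_s-f_m)\quad(s>m),\qquad v_m=\max_{s\ge m}g_{ms}.$$
*If $x_{ms}>0$ implies $g_{ms}=v_m$, then $x$ is sorted.*

*Ingredient (ii): A sorted strategy is a trajectory.* Place the liars along the horizontal axis and the truthful users who shield them along the vertical axis. The first group must end at the quantile where the second begins, which is the equation $e(\tau)=\tau$.

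**Lemma 3.** *Every sorted strategy is the one read off $\Gamma_{\tau^*}$ in Theorem 2.*

*Ingredient (iii): Implicit search.* The function $e$ is piecewise affine, and its breakpoints come from trajectories through the $O(n^2)$ cell corners. We can sample and test one remaining corner in $O(n)$ operations without listing the others.

Appendices A.3–A.6 contain the proofs.

### 5.3 Discussion

**Remark 1 (A Closed Form).** If $\sum_{s>1}cq_s/(k-c+f_s-f_1)<q_1$, then the strategy in which only type 1 lies, with $x_{1s}=cq_s/(k-c+f_s-f_1)$, is sorted with cutoff 1. Hence
$$\mathcal E^*=c\sum_{s>1}q_s\,\frac{f_s-f_1}{k-c+f_s-f_1}.$$

**Remark 2 (Proportional Surcharges).** Suppose the fine is $k+\theta[f_s-f_m]_+$, with $k\ge c$ and $\theta\ge0$. Up to a scaling of the objective, $\mathcal P$ is then the program of the standard game with entitlements $(1+\theta)f$. By Theorem 1, Theorems 2 and 3 apply after this rescaling.

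## 6 Conclusion and Future Work

Without a budget constraint, one linear program describes worst-case fraud for all positive fines and audit costs. When a fixed fine covers a fixed audit cost, the program has an explicit solution that can be computed in near-linear time. With distinct entitlements, this solution is unique and also describes reporting in the signaling game.

We do not know whether near-linear time is achievable when $k<c$, or whether the $O(n\log n)$ bound can be attained deterministically. Extending the explicit solution to binding audit budgets is another natural direction.

## References

Blocki, J., Christin, N., Datta, A., Procaccia, A. D., & Sinha, A. (2013). Audit games. *Proceedings of IJCAI*.

Dadush, D., Koh, Z. K., Natura, B., Olver, N., & Végh, L. A. (2024). A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *Proceedings of STOC*, 1561–1572.

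Das, S., Yu, F.-Y., & Zhang, Y. (2026). Optimally auditing adversarial agents. arXiv:2604.25085.

Erard, B., & Feinstein, J. S. (1994). Honesty and evasion in the tax compliance game. *RAND Journal of Economics*, 25(1), 1–19.

Hoffman, A. J. (1963). On simple linear programming problems. *Proceedings of Symposia in Pure Mathematics*, 7, 317–327.

Jalota, D., Tsao, M., & Pavone, M. (2024). Combatting misreporting fraud in government benefits programs. arXiv:2402.16162, version of November 2026.

Kamenica, E., & Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101(6), 2590–2615.

Matoušek, J. (1991). Randomized optimal algorithm for slope selection. *Information Processing Letters*, 39(4), 183–187.

Munro, J. I., & Paterson, M. S. (1980). Selection and sorting with limited storage. *Theoretical Computer Science*, 12(3), 315–323.

Reinganum, J. F., & Wilde, L. L. (1986). Equilibrium verification and reporting policies in a model of tax compliance. *International Economic Review*, 27(3), 739–760.

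Sadakane, H., & Tam, Y. C. (2022). Cheap talk and lie detection. Working paper.

## Appendix A: Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

For each $m$, fix a report $\rho(m)$ with $f_{\rho(m)}=\varphi_m$ and $\alpha_{m\rho(m)}\le0$.

*Proof of Lemma 1(i).* Let $x$ be an equilibrium. If $G_s(x)>0$, then $s$ is audited and receives a lie $(m,s)$. Let type $m$ move all of $x_{ms}$ to the truthful report. This strictly increases the payoff on the moved mass. The truthful report pays $f_m$ whether or not it is audited, and all other columns are unchanged. So the deviation is profitable, a contradiction. Hence $G_s(x)\le0$ for all $s$.

Next, suppose $x_{ms}>0$ and $f_s<\varphi_m$. Let type $m$ move all of $x_{ms}$ to $\rho(m)$. Then $G_{\rho(m)}$ does not increase, and type $m$ no longer sends $s$. None of its reports is audited, so its payoff strictly increases, again a contradiction. ∎

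*Proof of Lemma 1(ii).* Let $x$ be feasible, and suppose $r$ is used, $f_s>f_r$, and $G_s(x)<0$. For every $m$, move $\varepsilon x_{mr}$ from report $r$ to report $s$. This multiplies $G_r$ by $1-\varepsilon$, and $G_s$ stays negative for small $\varepsilon>0$. Every type that moves has $\varphi_m\le f_r<f_s$. The new point is therefore feasible and has a larger objective, so $x$ is not optimal. ∎

*Proof of Lemma 1(iii).* Let $x$ be saturated, and fix $m$. No report is audited under $x$. Put $z=\min\{f_s:x_{ms}>0\}$, so that $z\ge\varphi_m\ge f_m$. Let $x'$ differ from $x$ only in row $m$, and write $p'_s=p_{ms}(\sigma^{x'})\le f_s$. We claim that for every $s$,
$$x'_{ms}(p'_s-z)\le x_{ms}(f_s-z).\tag{1}$$
The right side is nonnegative by the definition of $z$. There are three cases.

- If $f_s\le z$, the left side is nonpositive.
- If $f_s>z$ and $x'_{ms}\le x_{ms}$, then (1) follows from $p'_s\le f_s$.
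- If $f_s>z$ and $x'_{ms}>x_{ms}$, then $G_s(x)=0$ by saturation, and $\alpha_{ms}>0$ because $f_s>\varphi_m$. So $s$ is audited under $x'$ and $p'_s<f_m\le z$. The left side is nonpositive.

Both rows sum to $q_m$, so summing (1) over $s$ shows that the deviation is not profitable. ∎

*Proof of Theorem 1.* The point $x_{m\rho(m)}=q_m$ is feasible, and the feasible set is compact, so an optimum exists. At any feasible $x$ there are no audits and no under-reports. Hence
$$\mathcal E(x,\sigma^x)=\sum_{m,s}x_{ms}f_s-\sum_mq_mf_m.$$
By Lemma 1, every equilibrium is feasible and every optimal solution is an equilibrium. This gives the characterization and the value of $\mathcal E^*$.

Finally, delete the variables fixed at zero and add slack variables. Each $x_{ms}$ then appears only in the constraint for row $m$ and the constraint on $G_s$. The theorem of Dadush et al. (2024) therefore applies. ∎

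### A.2 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Take $f=(0,2,2+\delta)$ and $q=\big(\frac{1-\delta}2,\frac{1-\delta}2,\delta\big)$. Then $\alpha_{12}=2-\delta$, $\alpha_{13}=2$, and $\alpha_{23}=0$.

In $\mathcal P$, types 2 and 3 must report 3. The constraint on $G_2$ then forces $x_{12}=0$, and the constraint on $G_3$ gives $x_{13}\le(1+\delta)\delta/2$. Hence
$$\mathcal E^*\le\delta q_2+(2+\delta)(1+\delta)\delta/2\le3\delta.$$

In $\mathcal L$, let types 2 and 3 be truthful and put $x_{11}=x_{12}=q_1/2$. This point is feasible for $\mathcal L$, with excess payments $q_1\ge1/4>3\delta$. So no optimal solution of $\mathcal L$ is feasible for $\mathcal P$, and by Lemma 1(i) none is an equilibrium. ∎

*Proof of Corollary 1.* By Lemma 1, it suffices to show that a feasible equilibrium $x$ is saturated. Suppose $x_{mr}>0$, $f_s>f_r$, and $G_s(x)<0$. Let type $m$ move a small mass from $r$ to $s$, so that $G_s$ stays negative. If $r\ne m$, then $\alpha_{mr}\ge k-c\ge0$, so $r$ stays unaudited. If $r=m$, an audit of $r$ does not affect type $m$. Either way the deviation is profitable, a contradiction.

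The saturated points are the union, over $r$, of the polytopes of feasible points with $x_{ms}=0$ whenever $f_s<f_r$ and $G_s(x)=0$ whenever $f_s>f_r$. Excess payments are affine on each. ∎

### A.3 Proof of Lemma 2

Write $w_s=1-\lambda_s$ and $b_{ms}=\kappa+f_s-f_m$. For $m<s$, we have $b_{ms}>0$ and
$$g_{ms}=w_sb_{ms}-\kappa.$$
Also $v_m\ge h\lambda_m\ge0$. Hence $w_s\ge0$ for every lie $(m,s)$, and $w_s>0$ if in addition $v_m>0$.

**Step 1: if $(m,s)$ is a lie and $\ell<m$, then $v_\ell>v_m$.** If $w_s>0$, then $v_\ell\ge g_{\ell s}>g_{ms}=v_m$. If $w_s=0$, then $v_m=-\kappa$, which forces $v_m=\kappa=0$ and $h=k>0$. So $\lambda_m=0$, and $v_\ell\ge g_{\ell m}=f_m-f_\ell>0$.

**Step 2: property (a).** Let $t$ be the lowest type with $x_{tt}>0$. It exists because type $n$ is truthful. A report $s<t$ has no truthful mass, so $G_s\le0$ implies that it receives no lies.

Suppose a type $m>t$ lies. By Step 1,
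$$h\lambda_t=v_t>v_m\ge h\lambda_m,$$
so $\lambda_t>\lambda_m\ge0$. Then $G_t=0$, and since $x_{tt}>0$ there is a lie $(j,t)$. Now $w_m>w_t\ge0$ and $b_{jm}>b_{jt}>0$. Thus $g_{jm}>g_{jt}=v_j$, a contradiction.

**Step 3: property (b).** Suppose $G_s<0$ for some $s>t$, so that $\lambda_s=0$. If there is a lie $(j,t)$, then $g_{js}=f_s-f_j>f_t-f_j\ge g_{jt}=v_j$, a contradiction. If there is none, then $G_t<0$, so $\lambda_t=0$ and $v_t=g_{tt}=0$. This contradicts $g_{ts}=f_s-f_t>0$.

**Step 4: property (c).** Suppose $(m,s')$ and $(m',s)$ are lies with $m<m'$ and $s<s'$, so that $m<m'<s<s'$. By Step 1, $v_m>0$ and hence $w_{s'}>0$. Optimality of the two lies gives
$$w_{s'}b_{ms'}\ge w_sb_{ms},\qquad w_sb_{m's}\ge w_{s'}b_{m's'}.$$
The second inequality implies $w_s>0$. Multiplying the two gives $b_{ms'}b_{m's}\ge b_{ms}b_{m's'}$. This is impossible, because
$$b_{ms}b_{m's'}-b_{ms'}b_{m's}=(f_{s'}-f_s)(f_{m'}-f_m)>0.$$

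It remains to exclude a lie $(m,s)$ with $m<t<s$ when $G_t<0$. In that case $\lambda_t=0$ and $v_t=0$. So $g_{ts}\le0$, which forces $w_s<1$. Then
$$g_{ms}=g_{ts}+w_s(f_t-f_m)<f_t-f_m=g_{mt},$$
so $x_{ms}=0$. ∎

### A.4 Proofs of Lemma 3 and Theorem 2

*Properties of trajectories.* All slopes are positive and finite. From any point, including a corner of a cell, the curve can be continued in exactly one way forward and one way backward, until it reaches the boundary of the square. So the trajectories partition the square, and each has fewer than $2n$ segments.

The diagonal is a trajectory. Every trajectory on or above it therefore runs from the left side to the top side, and every point of the top side is reached. Since trajectories are disjoint, $e$ is a strictly decreasing bijection of $[0,1]$. It is thus continuous, with $e(0)=1$ and $e(1)=0$, and it has a unique fixed point $\tau^*\in(0,1)$.

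*Proof of Lemma 3.* Let $x$ be sorted with cutoff $t$. Put $y_{ms}=x_{ms}$ for each lie, $y_{tt}=-G_t(x)/(2c)$, and $y_{ms}=0$ otherwise. Since $-cx_{tt}\le G_t(x)\le0$, we have $0\le y_{tt}\le x_{tt}/2$. By (a),
$$\tau:=\sum_{m,s}y_{ms}=Q_t-x_{tt}+y_{tt}\in[Q_{t-1},Q_t).$$

The positive entries of $y$ are indexed by $\Lambda(x)$, which is totally ordered coordinatewise by (c). Starting from $(0,\tau)$, concatenate in this order the segments with displacement $(y_{ms},\gamma_{ms}y_{ms})$.

By (a), the segments of a type $m<t$ have total width $q_m$, and those of type $t$ have total width $\tau-Q_{t-1}$. By (a) and (b), the segments of a report $s>t$ have total height
$$\frac1c\sum_{m<s}\alpha_{ms}x_{ms}=x_{ss}=q_s.$$
The segments of report $t$ have total height
$$\frac{G_t(x)+cx_{tt}}{c}+y_{tt}=x_{tt}-y_{tt}=Q_t-\tau.$$

It follows that segment $(m,s)$ lies in $C_{ms}$, and that the curve ends at $(\tau,1)$. The curve is therefore $\Gamma_\tau$, and $e(\tau)=\tau$. So $\tau=\tau^*$, and for $m<s$ the width of the curve in $C_{ms}$ is $x_{ms}$. ∎

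*Proof of Theorem 2.* By Theorem 1, the least-favorable equilibria are the optimal solutions of $\mathcal P$, and at least one exists. Let $x$ be one, and let $\lambda\ge0$ be optimal dual multipliers for the constraints $G_s\le0$. By complementary slackness, $\lambda_sG_s(x)=0$, and $x_{ms}>0$ only if $s$ maximizes $f_s-f_m-\lambda_s\alpha_{ms}$ over $s\ge m$. These are the hypotheses of Lemma 2 with $h=c$.

So $x$ is sorted, and Lemma 3 gives uniqueness and the formula. The lies form a chain in $\{1,\dots,t\}\times\{t,\dots,n\}$, and such a chain has at most $n$ elements. ∎

### A.5 Proof of Theorem 3

**Step 1: removing ties.** Sort the types by entitlement. Merge each class $M$ of equally entitled types into one type with prior $q_M=\sum_{m\in M}q_m$.

Aggregating a feasible point of the original program gives a feasible point of the merged program with the same objective. Indeed, lies within a class become truthful reports, which lowers their coefficient from $k-c$ to $-c$.

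Conversely, given a feasible point $\bar x$ of the merged program, define
$$x_{mm}=\bar x_{MM}\frac{q_m}{q_M},\qquad x_{ms}=\bar x_{MN}\frac{q_m}{q_M}\frac{q_s}{q_N}\quad(m\in M,\ s\in N,\ N\ne M),$$
with all other entries zero. Then $G_s(x)=(q_s/q_N)G_N(\bar x)$ for $s\in N$, and the objective is unchanged. So an optimum of the merged program yields an optimum of the original one, and we may assume distinct entitlements.

**Step 2: the search.** A *corner* is a point $(Q_i,Q_j)$ with $0\le i\le j\le n$. Its *label* is the $\tau$ for which it lies on $\Gamma_\tau$. Tracing the trajectory through a corner in both directions gives its label $\tau$ and $e(\tau)$ in $O(n)$ operations.

We maintain bounds $\tau^-<\tau^*<\tau^+$, initially 0 and 1. A corner is *active* if its label lies in $(\tau^-,\tau^+)$. For each $i$, the active corners $(Q_i,Q_j)$ form an interval of indices $j$. They are the corners strictly between $\Gamma_{\tau^-}$ and $\Gamma_{\tau^+}$, where a trajectory that has already ended counts as infinitely high. Tracing these two trajectories gives all the intervals in $O(n)$ operations.

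In each round, choose an active corner as the pivot and compute its label $\tau$.

- If $e(\tau)=\tau$, then $\tau^*=\tau$ and the search stops.
- If $e(\tau)>\tau$, set $\tau^-=\tau$.
- If $e(\tau)<\tau$, set $\tau^+=\tau$.

Suppose no active corner remains. Each $\Gamma_\tau$ with $\tau\in(\tau^-,\tau^+)$ then avoids all corners. Nearby trajectories cross the same cell edges, at points that are affine in $\tau$. So $e$ is affine on this interval, and by continuity on its closure. Linear interpolation gives $\tau^*$, and one more trace gives $x^*$ and $\mathcal E^*$.

Each trace starts from a corner or, at the end, from $(0,\tau^*)$. It applies $O(n)$ affine maps whose coefficients have polynomial size. So all numbers have polynomial size.

**Step 3: random pivots.** Choose the pivot uniformly among the active corners. Given the intervals, this takes $O(n)$ operations.

List the initially active corners with label at least $\tau^*$ in nondecreasing order of label. While the $j$-th is active, so are the first $j$. Once any of the first $j$ is chosen, the $j$-th becomes inactive or the search stops. So the $j$-th is ever chosen with probability at most $1/j$. The same argument applies below $\tau^*$. The expected number of rounds is therefore at most
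$$2\sum_{j\le(n+1)^2}\frac1j=O(\log n),$$
and the expected total cost is $O(n\log n)$.

**Step 4: deterministic pivots.** Let $A$ be the number of active corners. We find, in $O(n\log^2n)$ operations, a pivot such that at least $A/4$ active labels lie weakly on each side of its label. Then $O(\log n)$ rounds suffice.

Call $i+j$ the *level* of $(Q_i,Q_j)$. The labels of two distinct corners whose levels differ by $D$ can be compared in $O(D+1)$ operations. If one corner is weakly above and weakly to the left of the other, it has the larger label. Otherwise, follow the trajectory from the lower-left corner until it leaves the rectangle that the two corners span. This takes at most $D$ segments, and the exit point decides the comparison.

In particular, labels are monotone within a level. The active corners of a level are therefore consecutive, and binary search locates them.

Build a balanced binary tree of height $H=O(\log n)$ over the $2n+1$ levels, and put $K=4(H+1)$. Each node receives a weighted list of active corners, sorted by label. A leaf receives the active corners of its level with unit weights, represented by their index range. An internal node receives the merge of its children's outputs.

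If the list has total weight $W>0$, the node outputs the entries at cumulative weights $W/K,2W/K,\dots,W$, each with weight $W/K$. This preserves the total weight. It changes the weight strictly or weakly below any given label by at most $W/K$.

Each layer of the tree contributes error at most $A/K$, so the total error at the root is at most $A/4$. A weighted median of the root's output is thus a suitable pivot. A leaf costs $O(K\log n)$ operations, and an internal node spanning $D$ levels costs $O(KD)$. The total is $O(n\log^2n)$.

**Step 5: the lower bound.** Let $n=2r$, $f_m=m$, $q_m=1/n$, and $k=c=r$. Consider the strategy in which each type $m\le r$ reports $m+r$ and all other types are truthful. Since $\alpha_{m,m+r}=c$, it is sorted with cutoff $r+1$. By Theorem 2, it is the unique least-favorable equilibrium.

Permuting the names of the last $r$ types gives $r!$ inputs with different sets of lies. Once its random bits are fixed, an algorithm is a ternary decision tree whose leaves name these sets. Its average depth over these inputs is at least $\log_3(r!)=\Omega(n\log n)$. Averaging over the random bits proves the claim. ∎

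### A.6 Proof of Theorem 4

**Step 1: uniqueness.** Let $(x,\sigma)$ be a signaling equilibrium. As JTP observe, $x$ is feasible. Indeed, under-reporting is worse than truth-telling. Also, $G_s(x)>0$ would force $\sigma_s=1$ at a report that receives a lie, making that lie worse than truth-telling.

If $G_s(x)<0$, then $s$ is used and $\sigma_s=0$. Hence $\sigma_sG_s(x)=0$ for all $s$. With $h=0$ and $\lambda=\sigma$, we have $g_{ms}=p_{ms}(\sigma)-f_m$ for $s\ge m$, so Lemma 2 applies. By Theorem 2, $x=x^*$. The net loss is then $\sum_{m,s}x^*_{ms}(f_s-f_m)=\mathcal E^*$.

**Step 2: constructing audit probabilities.** Let $t$ be the cutoff of $x^*$, and let $R=\{1,\dots,t\}\times\{t,\dots,n\}$. Extend the chain $\Lambda(x^*)$ to a staircase in $R$ from $(1,t)$ to $(t,n)$, each step of which increases one coordinate by one.

Put $\beta_{ms}=k+f_s-f_m$. Walking backward along the staircase, define positive numbers $u_m$ and $w_s$ by
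$$u_t=k,\qquad u_m=w_s\beta_{ms}\ \text{ for all }(m,s)\text{ on the staircase}.$$
This takes $O(n)$ operations. We claim that
$$w_s\beta_{ms}\le u_m\quad\text{for all }(m,s)\in R.\tag{2}$$

Let $j_s$ be the row in which the staircase steps from $s$ to $s+1$, so that $w_{s+1}/w_s=\beta_{j_s,s}/\beta_{j_s,s+1}$. The ratio $\beta_{m,s+1}/\beta_{ms}$ increases with $m$. Therefore $w_{s+1}\beta_{m,s+1}\ge w_s\beta_{ms}$ when $j_s\le m$, and the reverse inequality holds when $j_s\ge m$.

Fix $m\le t$, and pick $r$ with $(m,r)$ on the staircase. Then $j_s\le m$ for $s<r$, and $j_s\ge m$ for $s\ge r$. So $w_s\beta_{ms}$ is maximized at $s=r$, where it equals $u_m$. This proves (2).

Taking $m=t$ in (2) gives $w_s\le k/\beta_{ts}\le1$. Set $\sigma_s=1-w_s$ for $s\ge t$, and $\sigma_s=1$ for $s<t$.

**Step 3: the administrator's incentives.** At reports $s>t$, we have $G_s(x^*)=0$, so any audit probability is optimal. The same holds at $t$ if $G_t(x^*)=0$. Otherwise $(t,t)$ is on the staircase, so $w_t=1$ and $\sigma_t=0$, as required.

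Reports $s<t$ are unused. Assign them the belief that the sender has type $t$. The gain from auditing is then $k-c\ge0$, so $\sigma_s=1$ is optimal.

**Step 4: the users' incentives.** Under-reports and lies to reports below $t$ pay less than truth-telling. Any other lie $(m,s)$ pays $f_m+w_s\beta_{ms}-k$.

For $m\le t$, inequality (2) bounds this payoff by $f_m+u_m-k$, with equality on the lies of $x^*$. Moreover,
$$u_m\ge w_n\beta_{mn}\ge w_n\beta_{tn}=k,$$
with equality for $m=t$. So the lies of $x^*$ are best responses, and so is truth-telling by type $t$.

For $t<m<s$, we have $w_s\beta_{ms}<w_s\beta_{ts}\le k$, so truth-telling is optimal. Hence $(x^*,\sigma)$ is a signaling equilibrium. ∎
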